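# Approximate Identifiability of Volume-Based Dictionary Learning with Heavy-Tailed Coefficients: A Birthday Bound and Its Sharpness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for learning a complete $k\times k$ dictionary by volume minimization use $O(k\log k)$ samples and light-tailed coefficients. We determine the cost of removing the tail assumption. Exact identifiability can then fail at every sample size, so we ask only that all global solutions be close to the groundtruth. For i.i.d. symmetric coefficients, real or complex, that are nonzero with a fixed probability $p<1/2$, we show that order $k^2$ samples suffice for every distribution. This order is necessary for every tail index below one. In the same range of $p$, the threshold for Bernoulli-Cauchy coefficients has order $k^2/\log^2k$. For every tail index below $3/2$, $O(k\log k)$ samples leave a constant error in every global solution with high probability. The lower bounds come from a birthday collision between rows. The upper bounds rest on a deterministic stability theorem whose constants do not depend on $k$.**

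***Index Terms*—dictionary learning, sufficiently scattered, heavy tails, lower bounds.**

## I. Introduction

In complete dictionary learning we observe $X=A_\natural S$ and seek both factors. Here $A_\natural\in\mathbb F^{k\times k}$ is invertible, $S\in\mathbb F^{k\times n}$ is sparse, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The factors can be determined only up to permutation and scaling, and the basic question is how many samples $n$ this takes.

For Bernoulli-Gaussian coefficients, Gribonval and Schnass [1] proved local identifiability under an $\ell_1$ criterion, and Spielman, Wang and Wright [2] proved uniqueness of the sparsest factorization. Hu and Huang [3] obtained a global guarantee for the program

$$\underset{A,\,S'}{\text{minimize}}\ \ |\det A|\quad\text{subject to}\quad X=AS',\ \ \|S'_{j,:}\|_1\le1,\ j=1,\dots,k,\tag{1}$$

under a sufficiently scattered condition on $S$. This condition has since been carried over to blind system identification [4].

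The most general sample bound that we know for (1) is due to Sun and Huang [5]. They extend the theory to $\mathbb C$, and state that $O(k\log k)$ samples suffice for all subexponential nonzero entries. Their examples include the Cauchy distribution, which has no exponential moment and so falls outside their hypothesis. This raises the question of what (1) does on Cauchy data, and whether a tail hypothesis is needed at all. Neighboring problems point both ways. Rare large entries defeat basis pursuit [6], whereas independent component analysis remains possible with slightly more than one moment [7].

In this paper we show that the rate $k\log k$ does not extend to such data, even if a constant error is tolerated, and we find the rate that replaces it. The table summarizes Theorems 2 and 3, with $\alpha$ the tail index of the nonzero entries. The last column assumes symmetric entries and a fixed density $p<1/2$. The middle column holds for every fixed $p\in(0,1)$ and needs no symmetry.

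| Nonzero entries | Every solution is far from the groundtruth if | Every solution is close to it if |
|---|---|---|
| worst case, or any $\alpha<1$ | $n\ll k^2$ | $n\gg k^2$ |
| $\alpha=1$, e.g. Cauchy | $n\ll k^2/\log^2k$ | $n\gg k^2/\log^2k$ |
| $1<\alpha<2$ | $n\ll k^{2/(2\alpha-1)}$ | $n\gg k^{3-\alpha}$ |

The first two lines are sharp, and the third leaves a gap. The lower bounds concern the global solutions of (1), not all possible estimators.

## II. Stable identifiability of dictionary learning

Throughout, $k\ge2$, $\|\cdot\|$ is the Euclidean norm, and $w_{-a}=w-w_ae_a$. Let $\widetilde S$ be $S$ with its nonzero rows scaled to unit $\ell_1$ norm, let $\widetilde A$ be the counter-scaled dictionary, and put
$$f(w)=\|w^\top\widetilde S\|_1 .$$
If $S$ has rank $k$, then $f$ is a norm. The solutions of (1) are then the pairs $(A_\star,S_\star)=(\widetilde AW^{-1},W\widetilde S)$ in which $W$ maximizes $|\det W|$ among matrices whose rows satisfy $f\le1$.

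**Definition 1** (Error). The error of a solution is the minimum of
$$\max_j\|z_j(S_\star)_{\pi(j),:}-\widetilde S_{j,:}\|_1$$
over permutations $\pi$ and scalars $z_j$. Program (1) is *$\delta$-accurate* if $S$ has rank $k$ and every solution has error at most $\delta$. It *fails* if $S$ has rank less than $k$ or every solution has error at least $1/4$.

Exact identifiability means $0$-accuracy. We will use the following classical property of maximal-volume, or Auerbach, bases.

**Lemma 1.** *If $S$ has rank $k$, every solution satisfies $\|\lambda^\top S_\star\|_1\ge\|\lambda\|_\infty$ for all $\lambda\in\mathbb F^k$. In particular, the rows of $S_\star$ have unit $\ell_1$ norm.*

*Proof.* Suppose $\lambda_a=1$. Replacing row $a$ of $W$ by $\lambda^\top W$ preserves the determinant. If the new row had $f<1$, we could scale it up and increase $|\det W|$. □

The sufficiently scattered condition of [3], [5] says that $f(w)\ge\|w\|$, with equality only on the coordinate axes. We need a version with a margin.

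**Definition 2** (Scattered with a margin). Let $0<\gamma\le1$. A norm $\nu$ on $\mathbb F^k$ is *$\gamma$-scattered* if every $w$ has an index $a$ such that
$$\nu(w)\ge\Big(\sum_j\nu(e_j)^2|w_j|^2\Big)^{1/2}+\gamma\,\nu(w_{-a}).\tag{2}$$

This property is invariant under rescaling the coordinates. It also survives the addition of one-sparse samples of any size.

**Lemma 2.** *If $\nu_0$ is $\gamma$-scattered and $r_j\ge0$, then $\nu_1(w)=\nu_0(w)+\sum_jr_j|w_j|$ is $\gamma/6$-scattered.*

*Proof.* Fix $w$, and let $a$ be its index for $\nu_0$. Put $x_j=\nu_0(e_j)|w_j|$, $y_j=r_j|w_j|$ and $H=\nu_0(w_{-a})$, so that $H\ge\|x_{-a}\|$. Let $s=\nu_1(w)-\|x+y\|$. By (2) and the triangle inequality, $s\ge\gamma H$.

Let $b$ index a largest coordinate of $z=x_ae_a+y$. We have $\nu_1(w)\ge\|z\|_1$, $\|x+y\|\le\|z\|+H$ and $\|z\|\le(\|z\|_1+\|z\|_\infty)/2$. Hence $s\ge\|z_{-b}\|_1/2-H$. Since $x_b\le H$ when $b\ne a$,
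$$\nu_1(w_{-b})\le\|z_{-b}\|_1+2H\le2s+4H\le6s/\gamma.\qquad\square$$

The identifiability proofs in [3], [5] apply Hadamard's inequality to all rows of $W$. After a relative perturbation $\varepsilon$ of the norm, this loses a factor $(1+\varepsilon)^k$. We avoid the loss by applying it only to the incorrect rows, modulo the span of the correct ones.

**Theorem 1.** *Let $S$ have no zero row, and let $\nu$ be $\gamma$-scattered with $\nu(e_j)=1$ for all $j$. Suppose that $\varepsilon_1,\dots,\varepsilon_k\ge0$ and $\varepsilon\le\gamma^2/480$ satisfy*
$$|f(w)-\nu(w)|\le\sum_j\varepsilon_j|w_j|\le\varepsilon\,\nu(w)\qquad\text{for all }w.\tag{3}$$
*Then (1) is $(32\varepsilon/\gamma)$-accurate.*

*Proof.* By (3), $\varepsilon_j\le\varepsilon$ and $\nu/2\le f\le2\nu$. In particular $S$ has rank $k$. Let $w$ be a row of an optimal $W$, let $a$ be its index from (2), and put $v=w_{-a}$. Then $f(w)=1$ and $|w_a|\le\nu(w)\le2$, so
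$$1\ge\|w\|+\gamma\nu(v)-\varepsilon_a|w_a|-\varepsilon\nu(v)\ge\|w\|+\tfrac\gamma2\nu(v)-2\varepsilon_a .$$
Call $w$ *good* if $\nu(v)\le8\varepsilon_a/\gamma$, and *bad* otherwise. A bad row satisfies
$$\|w\|<1-\tfrac\gamma4\nu(v).\tag{4}$$
For a good row we use $\big||w_a|-1\big|\le f(v)\le2\nu(v)$. After multiplying the row by a unimodular scalar,
$$\nu(w-e_a)\le24\varepsilon_a/\gamma,\qquad f(w-e_a)\le32\varepsilon_a/\gamma.\tag{5}$$
By Lemma 1, distinct rows are at $f$-distance at least one, so distinct good rows have distinct indices. It remains to exclude bad rows.

Let $J$ be the set of indices not used by good rows. Its size is the number of bad rows. Define a matrix $B=I+R$ as follows. Column $a$ of $B$ is the good row with index $a$ if $a\notin J$, and is $e_a$ if $a\in J$. Then $B^\top$ is feasible. By (3) and (5),
$$\nu(Rx)\le\frac{24}\gamma\sum_a\varepsilon_a|x_a|\le\frac\gamma{20}\nu(x)\qquad\text{for all }x.$$
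So $B$ is invertible, and its inverse has $\nu$-operator norm at most $2$. From $B^{-1}w=w-B^{-1}Rw$ we get
$$\|(B^{-1}w)_J\|\le\|w_J\|+2\nu(Rw).\tag{6}$$

Let $w$ be a bad row with index $a$. There are two cases.

- If $a\in J$, then $Rw=Rv$. The right side of (6) is at most $\|w\|+\gamma\nu(v)/10$, which is less than one by (4).
- If $a\notin J$, then $\|w_J\|\le\min(\|w\|,\nu(v))$. So (4) gives $\|w_J\|<(1+\gamma/4)^{-1}\le1-\gamma/5$. As $2\nu(Rw)\le\gamma/5$, the right side of (6) is again less than one.

The columns of $B^{-1}W^\top$ that come from good rows are the $e_a$ with $a\notin J$. If $J$ were nonempty, Hadamard's inequality would therefore give
$$\frac{|\det W|}{|\det B|}\le\prod_{w\text{ bad}}\|(B^{-1}w)_J\|<1,$$
contradicting optimality. □

The proof also controls the dictionary. After matching the rows we have $W^\top=B$, so every entry of $\widetilde A^{-1}A_\star-I$ has modulus at most $48\varepsilon/\gamma$.

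## III. Sample complexity analysis without tail assumptions

**Assumption 1** (Bernoulli model). The entries are $S_{ji}=b_{ji}g_{ji}$, with all factors independent. The $b_{ji}$ are Bernoulli with a fixed parameter $p\in(0,1)$. The $g_{ji}$ are copies of a variable $g$ with values in $\mathbb F\setminus\{0\}$.

**Definition 3.** The variable $g$ is *symmetric* if $-g$ has the same distribution. It has *tail index* $\alpha>0$ if $t^\alpha\Pr[|g|>t]$ lies between two positive constants for all $t\ge1$.

We use symmetrization, contraction, and the Efron–Stein and Chernoff inequalities as given in [8]. We also use the sharp Khinchin inequality of Szarek [9], in the form proved by Latała and Oleszkiewicz [10]: for independent random signs $\chi_j$ and any complex vector $z$,
$$\mathrm E\Big|\sum_jz_j\chi_j\Big|\ge\|z\|/\sqrt2.\tag{7}$$

**Theorem 2.** *Under Assumption 1, let $p<1/2$ and let $g$ be symmetric. Consider a sequence of pairs $(k,n)$ satisfying one of the following conditions.*

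1. *$n/k^2\to\infty$. The distribution of $g$ is otherwise arbitrary and may change along the sequence.*
2. *$g$ is fixed with tail index $1$, $k\to\infty$, and $n\log^2k/k^2\to\infty$.*
3. *$g$ is fixed with tail index $\alpha\in(1,2)$, and $n/k^{3-\alpha}\to\infty$.*

*Then, for every $\delta>0$, (1) is $\delta$-accurate with probability tending to one.*

We will compare $S$ with a matrix in which each large entry is clipped and its excess is moved to a column of its own. The next lemma handles the clipped part. Its first step adds a margin to an inequality of Oleszkiewicz [11] and of Havrilla and Tkocz [12]. Its separate treatment of the zeros and the signs of a row follows [1].

**Lemma 3.** *Let $p<1/2$. Let $Y$ follow Assumption 1 with symmetric entries, $n\mathrm E|Y_{11}|=1$ and $n\mathrm E|Y_{11}|^2\le\kappa$. Along any sequence of such models with $k\kappa\to0$, the following holds with probability tending to one. Every row of $Y$ has $\ell_1$ norm in $[1/2,2]$, and $\nu_0(w)=\|w^\top Y\|_1$ is a $\gamma_0$-scattered norm, where $\gamma_0=(1-2p)/280$.*

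*Proof.* Put $q=2p$, $\eta=(1-q)/8$, $\theta=\eta/16$ and $M(w)=\mathrm E\,\nu_0(w)$.

*a) The expected norm:* Let $\|w\|=1$, let $w_a$ have the largest modulus, and put $d=\|w_{-a}\|$. We claim that
$$M(w)\ge1+\eta d.\tag{8}$$
Write each Bernoulli($p$) variable as $\beta_j\beta_j'$, with independent Bernoulli factors of parameters $q$ and $1/2$. The product of $\beta'_j$ and a random sign is distributed as the average of two independent signs. So (7), followed by Jensen's inequality in the moduli of the nonzero values, gives
$$M(w)\ge q^{-1}\mathrm E\sqrt V,\qquad V=\sum_j\beta_j|w_j|^2\in[0,1].$$

Choose a set $K$ whose weight $x=\sum_{j\in K}|w_j|^2$ lies in $[d^2/4,1/2]$. If $|w_a|^2\ge1/2$, take all indices except $a$. Otherwise, add indices until the weight first reaches $1/4$, and take the lighter of that set and its complement.

The partial sum $V_K$ over $K$ is at most $x$, so $\mathrm E\sqrt{V_K}\ge q\sqrt x$. By independence,
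$$\mathrm E\sqrt V-q\ge\tfrac12\mathrm E\big[\sqrt V(1-V)\big]\ge\tfrac12\,\mathrm E\sqrt{V_K}\cdot\mathrm E\sum_{j\notin K}(1-\beta_j)|w_j|^2\ge\frac{q(1-q)d}8 .$$
This proves (8).

*b) Uniform deviations:* Let $x_1,\dots,x_n\in\mathbb F^k$ be i.i.d. with $n\mathrm E|w^\top x_1|^2\le\kappa\|w\|^2$ for all $w$. Put
$$F^\pm=\sup_{\|w\|\le1}\pm\sum_i\big(|w^\top x_i|-\mathrm E|w^\top x_i|\big).$$
Symmetrization and contraction give $\mathrm EF^\pm\le\pi\,\mathrm E\|\sum_i\chi_ix_i\|\le\pi\sqrt{k\kappa}$. Over $\mathbb C$, we first write $|z|$ as $\pi/2$ times the average of $|\mathrm{Re}(e^{\mathrm i\phi}z)|$ over $\phi$, and use the invariance of the ball under phases.

Let $w_*$ attain $F^-$. Replacing $x_i$ by an independent copy $x_i'$ decreases $F^-$ by at most $|w_*^\top x_i'|$, and $w_*$ is independent of $x'_i$. The Efron–Stein inequality thus gives $\operatorname{Var}F^-\le\kappa$.

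Apply these bounds to the columns of $Y$. Then, for each $a$, apply them to the columns multiplied by $\mathbf 1[Y_{ai}=0]$. By Markov's inequality in the first case, and Chebyshev's inequality with a union bound in the second, with probability tending to one
$$|\nu_0(w)-M(w)|\le\theta\|w\|,\qquad\sum_{i:\,Y_{ai}=0}|v^\top Y_{:,i}|\ge(1-p)M(v)-\theta\|v\|\tag{9}$$
for all $w$, all $a$, and all $v$ with $v_a=0$.

*c) Correlation with the signs of a row:* Put $\sigma_{ai}=\overline{Y_{ai}}/|Y_{ai}|$, with $\sigma_{ai}=0$ if $Y_{ai}=0$. Let $h_a$ have entries $h_{aj}=\sum_i\sigma_{ai}Y_{ji}$ for $j\ne a$, and $h_{aa}=0$. Write $h_a=h_a'+h_a''$, where $h'_a$ collects the terms with $|Y_{ji}|\le\sqrt\kappa$.

For every $a$ we have $|h''_{aj}|\le\sum_i|Y_{ji}|\mathbf 1[|Y_{ji}|>\sqrt\kappa]$. This sum has mean at most $\sqrt\kappa$ and variance at most $\kappa$. Hence $\mathrm E\max_a\|h_a''\|^2\le2k\kappa$.

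Given row $a$, the $h'_{aj}$ are independent. Each is a sum of independent symmetric terms bounded by $\sqrt\kappa$, so its second and fourth moments are at most $\kappa$ and $4\kappa^2$. Chebyshev's inequality and a union bound give, for $u>0$,
$$\Pr\big[\max_a\|h'_a\|^2>k\kappa+u\big]\le4k^2\kappa^2/u^2 .$$
Thus $\max_a\|h_a\|\le\theta$ with probability tending to one.

*d) The margin:* On these events, the row norms $\ell_j=\nu_0(e_j)$ lie in $[1-\theta,1+\theta]$. Take $w,a,d$ as in a). Put $v=w_{-a}$ and $P=(\sum_j\ell_j^2|w_j|^2)^{1/2}$. Split the columns according to whether $Y_{ai}=0$. By (8) and (9),
$$\nu_0(w)\ge\ell_a|w_a|-|v^\top h_a|+(1-p)M(v)-\theta d\ge\ell_a|w_a|+\tfrac13\nu_0(v).\tag{10}$$
Here we used $M(v)\ge d$, $\nu_0(v)\le(1+\theta)M(v)$ and $\theta\le1/128$.

If $d\le1/4$, then
$$P-\ell_a|w_a|\le\frac{(1+\theta)^2d^2}{2\ell_a|w_a|}\le\frac{(1-\theta)d}6\le\frac{\nu_0(v)}6,$$
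so (10) gives $\nu_0(w)\ge P+\nu_0(v)/6$.

If $d>1/4$, then $s=\nu_0(w)-P\ge\eta/4-2\theta=\eta/8$. By (10), $\nu_0(v)\le3(s+P)\le3s+4\le35s/\eta$. In both cases (2) holds with $\gamma_0=\eta/35$. □

*Proof of Theorem 2.*

*a) Choice of a clipping level:* For $t>0$ let $U=\min(|g|/t,1)$. We choose $t$ so that
$$\frac{k\,\mathrm EU^2}{n(\mathrm EU)^2}\to0.\tag{11}$$

- In case 1, choose $t$ by continuity so that $\mathrm EU=n^{-1/2}$. Both the ratio in (11) and $k\,\mathrm EU$ are at most $k/\sqrt n$.
- In case 2, the terms of the sequence with $n>k^3$ fall under case 1, so assume $n\le k^3$. Take $t=\sqrt n\log k$. Then $\mathrm EU\asymp(\log t)/t$ and $\mathrm EU^2\asymp1/t$. The ratio has order $k/t$, which tends to zero.
- In case 3, take $t=nk^{\alpha-2}$, so that $k/t\to0$. Then $\mathrm EU\asymp1/t$ and $\mathrm EU^2\asymp t^{-\alpha}$. The ratio has order $(k/t)^{\alpha-1}$.

In cases 1 and 3 we also have $k\,\mathrm EU\to0$.

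*b) The comparison norm:* Call an entry a *spike* if its modulus exceeds $2t$, and let $\tau=\Pr[|S_{11}|>2t]$. Obtain $S^0$ from $S$ by reducing each spike to modulus $t$ while keeping its phase. Put
$$D=n\mathrm E|S^0_{11}|,\quad\kappa=\frac{n\mathrm E|S^0_{11}|^2}{D^2},\quad L_j=\|S_{j,:}\|_1,\quad r_j=L_j-\|S^0_{j,:}\|_1 .$$
Since $|S^0_{11}|$ lies between $\min(|S_{11}|,t)$ and twice that quantity, (11) gives $k\kappa\to0$. We work on the event given by Lemma 3 for $S^0/D$, on which $L_j\ge D/2$. By Lemma 2, the norm
$$\nu(w)=\Big\|\sum_j\frac{w_j}{L_j}S^0_{j,:}\Big\|_1+\sum_j\frac{r_j}{L_j}|w_j|$$
is $\gamma_0/6$-scattered, and $\nu(e_j)=1$.

Call an entry *covered* if another entry of its column is a spike of at least the same modulus. Let $m_j$ be the sum of the moduli of the covered entries in row $j$.

A column without spikes contributes equally to $f$ and $\nu$. In any other column $i$, let $S_{ai}$ be an entry of largest modulus, so that all remaining entries are covered. The contributions of this column to $f(w)$ and $\nu(w)$ both lie within $\sum_{j\ne a}|w_j\widetilde S_{ji}|$ of $|w_a\widetilde S_{ai}|$. Hence the first inequality in (3) holds with $\varepsilon_j=2m_j/L_j$.

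It now suffices to show that
$$m_j\le\lambda r_j+\zeta_jL_j\quad\text{for all }j,\tag{12}$$
where $\lambda,\zeta_j\ge0$ and $\lambda+\|\zeta\|\to0$ in probability. Indeed, $\nu(w)$ dominates both $\sum_jr_j|w_j|/L_j$ and $\|w\|$. So (3) then holds with $\varepsilon=2(\lambda+\|\zeta\|)$, and Theorem 1 applies.

*c) Covered entries in cases 1 and 3:* If $\tau=0$, nothing is covered. Otherwise write $m_j=m_j'+m_j''$, where $m''_j$ comes from the covered spikes. Note that $\tau\le\mathrm EU^2\le\mathrm EU$, so $k\tau\to0$.

The sum $m_j'$ has independent terms, mean at most $k\tau D$, and variance at most $k\tau\kappa D^2$. Therefore
$$\mathrm E\sum_j(m'_j-\mathrm Em'_j)^2/D^2\le(k\tau)(k\kappa)\to0,$$
and these fluctuations can be placed in $\zeta$.

To handle the mean, let $N_j$ be the number of spikes in row $j$. We have $r_j\ge tN_j$ and $D\le2nt\,\mathrm EU$. If $N_j\ge n\tau/2$, it follows that $k\tau D\le4k(\mathrm EU)r_j$, which we place in $\lambda r_j$. For the other rows we use $k\tau D\le2k\tau L_j$ and add $2k\tau$ to $\zeta_j$. This is allowed because, by Chebyshev's inequality and (11),
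$$\mathrm E\sum_j(k\tau)^2\mathbf 1[N_j<n\tau/2]\le\frac{4k^3\tau}n\le4(k\,\mathrm EU)^2\,\frac{k\,\mathrm EU^2}{n(\mathrm EU)^2}\to0.$$

Next let $Q(x)=\Pr[|S_{11}|\ge x]$. Given row $j$, its spikes are covered independently, with probabilities at most $kQ(|S_{ji}|)\le k\tau$. Their moduli sum to at most $2r_j$. So the conditional mean of $m_j''$ is at most $2k\tau r_j$, which we place in $\lambda r_j$. Summing the conditional variances of $m''_j/L_j$, we see that (12) follows once
$$\Gamma:=k^2\,\mathrm E\sum_i|\widetilde S_{1i}|^2\,Q(|S_{1i}|)\,\mathbf 1\big[|S_{1i}|>2t,\ L_1\ge D/2\big]\to0.$$

In case 3 we have $D\asymp n$. Summing over dyadic ranges of $|S_{11}|$ gives
$$\Gamma=O(k^2t^{2-2\alpha}/n)=O(k^{4-2\alpha}/n)\to0.$$

In case 1, split the row into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a nonzero entry $S_{1i}$, let $y_i$ be its share of the $\ell_1$ norm of its own half. Let $H_i$ count the entries of the other half with modulus at least $|S_{1i}|$. Then $|\widetilde S_{1i}|$ is at most both $y_i$ and $1/(1+H_i)$, so
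$$|\widetilde S_{1i}|^2\le y_i/(1+H_i).$$
Given the half containing $i$, the count $H_i$ is binomial, and the mean of $1/(1+H_i)$ is at most $2/(nQ(|S_{1i}|))$. Since $\sum_iy_i\le2$, we obtain $\Gamma\le4k^2/n\to0$, whatever the distribution.

*d) Covered entries in case 2:* Put $\Lambda=n\log n$, and note that $k\tau=O(k/t)\to0$. In each row, the moduli lying in $(2t,n^{3/4}]$ have a sum with mean of order $\Lambda$. By the Chernoff bound there is $c>0$ such that $\min_jr_j\ge c\Lambda$ with probability tending to one.

Fix $u>0$. In one row, the covered moduli that are at most $n$ have a sum with independent terms and mean $\mu=O(k\tau\Lambda)=o(\Lambda)$. By the Chernoff bound, this sum exceeds $u\Lambda$ with probability at most
$$\big(e\mu/(u\Lambda)\big)^{u\log n}=o(1/k).$$

For $x\ge1$, a given entry is covered and has modulus above $x$ with probability $O(k/x^2)$. Thus some row has two covered entries above $n$ with probability $O(k^3/n^2)\to0$. Likewise, some covered entry exceeds $u\Lambda$ with probability
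$$O\Big(\frac{k^2}{u^2\,n\log^2n}\Big)\to0.$$
Outside these events, $m_j\le2u\Lambda\le(2u/c)r_j$ for all $j$. As $u$ is arbitrary, (12) holds with $\zeta=0$. □

**Remark.** Some restriction on $p$ is necessary. Take $k=2$, let $g$ be a random sign, and let $n\to\infty$. Then $f(1,\pm1)\to2-p$, so these two rows, once normalized, have determinant tending to $2/(2-p)^2$ in modulus. For $p>2-\sqrt2$ they beat the groundtruth by a constant factor. This is the computation in [12, Remark 15]. It shows that [5, Corollary 1] also needs a restriction on $p$. Our proofs do not use the probabilistic results of [5].

## IV. Lower bounds

We now show that large entries sharing a column are a real obstruction.

**Theorem 3.** *Under Assumption 1, let $g$ be fixed with tail index $\alpha<2$. Suppose that $k\to\infty$ and*
$$n=\begin{cases}o(k^2),&\alpha<1,\\ o(k^2/\log^2k),&\alpha=1,\\ o(k^{2/(2\alpha-1)}),&1<\alpha<2.\end{cases}$$
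*Then (1) fails with probability tending to one. In particular, this holds for $n=O(k\log k)$ whenever $\alpha<3/2$.*

*Proof.* We may assume $n\ge k$. Call row $j$ *peaked at $i$* if $|S_{ji}|>7\sum_{i'\ne i}|S_{ji'}|$. A row has at most one peak. Let $\rho$ be the probability that it has one.

*a) The probability of a peak:* Choose $T>0$ with $n\mathrm E\min(|g|,T)=T$. Markov's inequality, applied to the moduli truncated at $T$, gives $\Pr[\sum_{i\ge2}|S_{1i}|>T]\le p$. Hence
$$\rho\ge np(1-p)\Pr[|g|>7T].$$
In the three cases, $T$ has order $n^{1/\alpha}$, $n\log n$ and $n$. So, respectively,
$$\rho\ge c,\qquad\rho\ge c/\log n,\qquad\rho\ge cn^{1-\alpha},\tag{13}$$
where $c>0$ depends only on $p$ and the distribution. In each case $k^2\rho^2/n\to\infty$.

*b) A birthday collision:* The rows are independent, and the position of a peak is uniform. Let $Z$ count the pairs of rows peaked at the same column. Then $\mathrm EZ=\binom k2\rho^2/n\to\infty$. Only pairs sharing a row are dependent, so $\operatorname{Var}Z\le\mathrm EZ+k^3\rho^3/n^2$. By Chebyshev's inequality,
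$$\Pr[Z=0]\le\frac1{\mathrm EZ}+O\Big(\frac1{k\rho}\Big)\to0.$$

*c) A collision forces an error:* Let rows $a$ and $b$ be peaked at the same column. Their normalized peaks have moduli $x,y>7/8$. If the unimodular scalar $z$ aligns their phases, then
$$\|\widetilde S_{a,:}-z\widetilde S_{b,:}\|_1\le|x-y|+(1-x)+(1-y)<1/4.$$
Suppose that $S$ has rank $k$ and a solution has error $\delta$. Let $s,s'$ be its rows matched to $a,b$, with scalars $z_a,z_b$. By Lemma 1,
$$1-\delta\le|z_a|\le\|z_as-zz_bs'\|_1\le2\delta+1/4 .$$
Therefore $\delta\ge1/4$. □

Combining Theorems 2 and 3 determines the worst case over all symmetric distributions.

**Corollary 1.** *Fix $p<1/2$ and $0<\delta<1/4$. There are $c,C>0$, depending only on $p$ and $\delta$, with the following properties under Assumption 1.*

- *If $n\ge Ck^2$, then (1) is $\delta$-accurate with probability at least $1-\delta$, for every symmetric $g$.*
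- *There is a symmetric $g$ for which (1) fails with probability at least $1-\delta$ whenever $n\le ck^2$.*

*Proof.* If no such $C$ existed, a sequence of counterexamples would contradict case 1 of Theorem 2. For the second part, fix a symmetric $g$ of tail index $1/2$ and argue in the same way from Theorem 3. □

Finally, we explain why Theorem 2 must allow a nonzero error.

**Proposition 1.** *Under Assumption 1, with $\rho$ the probability that a row is peaked, (1) is $0$-accurate with probability at most $(1-\rho)^{\lfloor k/2\rfloor}+(1-p)^{\lfloor k/2\rfloor}$.*

*Proof.* Except with the stated probability, one of the first $\lfloor k/2\rfloor$ rows, say $j$, is peaked at a column $i$, and one of the remaining rows, say $a$, has $S_{ai}\ne0$. Then
$$\Big\|S_{a,:}-\frac{S_{ai}}{S_{ji}}S_{j,:}\Big\|_1\le\|S_{a,:}\|_1-\frac67|S_{ai}| .$$
By Lemma 1, either $S$ has rank less than $k$ or $(\widetilde A,\widetilde S)$ is not a solution. □

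By (13), for large $k$, exact identifiability with probability $1/2$ requires $n\ge e^{c'k}$ for Cauchy coefficients, with $c'>0$ depending only on $p$. For tail index below one and large $k$, it is impossible at every sample size.

## V. Conclusion

For symmetric coefficients of fixed density below $1/2$, volume minimization recovers a complete dictionary approximately with no moment assumption, and its worst-case sample complexity has order $k^2$. For Cauchy coefficients the order is $k^2/\log^2k$, while exact identifiability takes at least exponentially many samples. Both polynomial thresholds mark the point at which two rows stop having their peaks in the same sample. We have not closed the gap for tail indices between $1$ and $2$. In particular, it remains open whether $O(k\log k)$ samples give approximate recovery for every tail index above $3/2$.
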